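# Multigrid methods for symbols with several zeros: which subdivision arities give an optimal V-cycle

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Galerkin V-cycles for multilevel Toeplitz matrices, with Richardson-type smoothers and with grid transfer operators taken from scalar non-stationary subdivision schemes with masks of bounded size. The symbol of the matrix is assumed comparable to a product of positive powers of the distances to $K$ distinct points. We prove that a bounded sequence of arities admits an optimal V-cycle if and only if the images of these points on the coarse levels stay uniformly apart. Suitable arities can always be chosen among the first $K$ primes, with a contraction bound independent of the positions of the zeros. The $K$-th prime cannot be replaced by a smaller bound. For $K\ge2$ and almost every position of the zeros, no constant arity is optimal. The positive results follow from new sufficient conditions on the subdivision symbols, which also cover circulant matrices.

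## 1 Introduction

We consider linear systems $A\mathbf x=\mathbf b$ whose matrix is a multilevel Toeplitz or circulant matrix generated by a nonnegative symbol $f$. A V-cycle treats such a system by smoothing on a sequence of coarser grids, which are connected by grid transfer operators. We call it *optimal* if these operators have stencils of bounded size and the contraction number in the energy norm stays away from one as the dimension and the number of levels grow. For polynomial $f$, a full cycle then costs a fixed multiple of a matrix-vector product.

Charina, Donatelli, Romani and Turati [7] interpreted a grid transfer operator as one step of a subdivision scheme of arity $g$. Their main theorem concerns a univariate trigonometric polynomial $f$ with a single zero, of order $m$. It derives the Ruge–Stüben approximation property [14] on each level of the circulant V-cycle from generation of polynomials of degree $m-1$ and stability of the basic limit function. This extends the binary theory of [1, 2]. Later work treats anisotropic dilations [8] and matrix-valued symbols [3]. Two-sided Fourier bounds for a given V-cycle are found in [13].

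With several zeros, one zero may be a mirror point of another, and then even the two-grid method fails. Donatelli, Serra-Capizzano and Sesana [10] proposed changing the arity in this case, as does [7, Remark 3.2]. Other remedies appear in [5, 11]. However, the zeros move from level to level, and they can come arbitrarily close to mirror points without hitting them. To our knowledge, these works do not decide which arities permit an optimal V-cycle, or whether any do.

This paper answers both questions for measurable symbols on the $s$-dimensional torus that satisfy, everywhere,
$$
\Lambda^{-1}w\le f\le\Lambda w,\qquad w(x)=\prod_{i=1}^K\bigl(\varepsilon_i+|x-x_i|\bigr)^{m_i},\qquad m_i>0,\quad 0\le\varepsilon_i\le1. \tag{1.1}
$$
A factor with $\varepsilon_i=0$ is a zero of real order $m_i$, and one with small $\varepsilon_i>0$ is a near-zero. For $s=1$, every nonzero nonnegative trigonometric polynomial has this form. We allow the arity $g_j$ to depend on the level and put $Q_j=g_0\cdots g_{j-1}$. For the V-cycles defined in subsection 2.2, we prove the following.

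- If all $\varepsilon_i=0$ and the $x_i$ are distinct, a bounded sequence of arities admits an optimal V-cycle for the Toeplitz matrices of $f$ exactly when
$$
\inf_{j\ge0}\ \min_{a\ne b}\ |Q_j(x_a-x_b)|>0, \tag{1.2}
$$
where $|\cdot|$ is the distance to $0$ on the torus (Theorem 4.2).
- For every $f$ in (1.1), arities among the first $K$ primes suffice. The bounds on mask size and contraction number do not depend on the $x_i$ or $\varepsilon_i$. For some positions of the zeros, no arity below the $K$-th prime can be used (Theorem 4.4).
- For at least two zeros in almost any position, every constant arity loses at least a power of the logarithm of the dimension (Corollary 4.5).

The positive results rest on Theorem 3.5, which carries the V-cycle conditions of [7] over to several zeros, several variables and Toeplitz matrices on convex domains. Its proof uses the subspace correction approach of [4, 15]. It also uses a dual scheme, a device familiar from the theory of multiscale bases [9].

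Section 2 fixes the notation. Section 3 gives sufficient conditions on the subdivision symbols and a necessary condition on the arities. Section 4 constructs symbols and arities and proves the results above. Section 5 treats two examples, and Section 6 lists open questions.

## 2 Background and notation

Let $\mathbb T=\mathbb R^s/2\pi\mathbb Z^s$ with normalized measure, and let $|x|=\min_{k\in\mathbb Z^s}\|x-2\pi k\|_\infty$. For an integer $g\ge1$ put $E_g=\{\eta\in\mathbb T:g\eta=0\}$ and $E_g'=E_g\setminus\{0\}$. The points $x+\eta$, $\eta\in E_g'$, are the *mirror points* of $x$. We have
$$
|gx|=g\min_{\eta\in E_g}|x+\eta|,\qquad \int_{\mathbb T}\sum_{gy=\xi}F(y)\,d\xi=g^s\int_{\mathbb T}F. \tag{2.1}
$$
We write $\hat u(x)=\sum_\beta u(\beta)\mathrm e^{-\mathrm i\beta\cdot x}$, and $\|\cdot\|$ for the $\ell^2$ norm. The operator $T(f)$ on $\ell^2(\mathbb Z^s)$ multiplies $\hat u$ by $f$. A trigonometric polynomial has degree at most $L$ if its frequencies lie in $[-L,L]^s$.

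### 2.1 Non-stationary subdivision

A scheme is given by integer arities $g_j\ge2$ and nonzero trigonometric polynomials $p_j$ of degree at most $L$, where $L\ge1$. The $p_j$ are its *symbols*, and their coefficient sequences are its *masks*. The index $j$ increases towards the coarse grids. The subdivision operators and their products are defined by
$$
\widehat{P_ju}(x)=g_j^{s/2}p_j(x)\hat u(g_jx),\qquad \mathcal P_j=P_0\cdots P_{j-1}.
$$
With $Q_0=1$ and $\Phi_j(x)=\prod_{k<j}p_k(Q_kx)$, we get
$$
\widehat{\mathcal P_j^*u}(\xi)=Q_j^{-s/2}\sum_{Q_jy=\xi}\overline{\Phi_j(y)}\,\hat u(y). \tag{2.2}
$$
Moreover $\mathcal P_j^*T(f)\mathcal P_j=T(f_j)$, where
$$
f_j(\xi)=\sum_{Q_jy=\xi}f(y)|\Phi_j(y)|^2,\qquad
f_{j+1}(g_j\xi)=\sum_{\eta\in E_{g_j}}\bigl(f_j|p_j|^2\bigr)(\xi+\eta). \tag{2.3}
$$

### 2.2 The V-cycle for Toeplitz and circulant matrices

In the *Toeplitz case*, $\Omega=\Omega_0$ is the set of lattice points in a bounded convex set, for instance a box. The matrix $A=T_\Omega(f)$ is the compression of $T(f)$ to $\ell^2(\Omega)$. Following the cutting strategy of [2], we keep the coarse indices whose stencils fit into the finer grid:
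$$
\Omega_{j+1}=\{\beta\in\mathbb Z^s:\ g_j\beta+\{-L,\dots,L\}^s\subset\Omega_j\}.
$$
Then $P_j$ maps $\ell^2(\Omega_{j+1})$ injectively into $\ell^2(\Omega_j)$. The Galerkin matrices are $A_j=T_{\Omega_j}(f_j)$, and they are positive definite.

Note that $|\Omega_{j+1}|\le2^{-s}|\Omega_j|$. For polynomial $f$ we also have $\deg f_j\le\max(\deg f,2L)$. In that case a cycle with point smoothers, continued down to bounded size, costs $O(|\Omega|)$ operations.

In the *circulant case* with coarsest level $\ell$, we take $Q_\ell\mid n$ and $\Omega_j=(\mathbb Z/n_j\mathbb Z)^s$, where $n_j=n/Q_j$. The formulas above hold with integrals replaced by means over the Fourier grids. The matrices may be singular, and then $\|u\|_A^2=\langle Au,u\rangle$ defines a seminorm.

A *smoother* on level $j$ is a map $u\mapsto u+N_j(\mathbf b_j-A_ju)$ such that, for a fixed $\alpha>0$ and all $u$,
$$
\|(I-N_jA_j)u\|_{A_j}^2\le\|u\|_{A_j}^2-\alpha\frac{\|A_ju\|^2}{\|f_j\|_\infty},\qquad \|N_j\|\le\frac1{\alpha\|f_j\|_\infty}. \tag{2.4}
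$$
The Richardson step $N_j=\|f_j\|_\infty^{-1}I$ satisfies (2.4) with $\alpha=1$. A fixed number of steps of a smoother is again a smoother, with a smaller $\alpha$.

Gauss–Seidel is a smoother in the Toeplitz case with polynomial $f$. Indeed, let $W$ be the lower triangle of $A_j$, including its diagonal $a_0I$. Since $W+W^*=A_j+a_0I$, the energy drops by $a_0\|W^{-1}A_ju\|^2$, and $\|W^{-1}\|\le2/a_0$. The numbers $a_0$, $\|W\|$ and $\|f_j\|_\infty$ are comparable, because $f_j\ge0$ has bounded degree.

On the finest grid, a smoother changes the error $\mathbf e$ into $S_j\mathbf e=\mathbf e-\mathcal P_jN_j\mathbf r$, where $\mathbf r$ is the restriction of $\mathcal P_j^*A\mathbf e$ to $\Omega_j$. Writing $\mathbf r=A_ju$ in (2.4) gives
$$
\|S_j\mathbf e\|_A^2\le\|\mathbf e\|_A^2-\alpha\|\mathbf r\|^2/\|f_j\|_\infty. \tag{2.5}
$$
The V-cycle with an exact solve on level $\ell$ has the iteration matrix
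$$
MGM=S_0\cdots S_{\ell-1}\,(I-\Pi_\ell)\,S'_{\ell-1}\cdots S'_0. \tag{2.6}
$$
Here $\Pi_\ell$ is an $A$-orthogonal projection onto $\mathcal P_\ell\,\ell^2(\Omega_\ell)$. Each $S_j'$ is either the identity or comes from a smoother.

### 2.3 Weights and constants

Put $m=\sum_im_i$, $\mu=\min_im_i$ and $t_i(x)=\varepsilon_i+|x-x_i|$. Define
$$
w_j=\prod_i\bigl(Q_j^{-1}+t_i\bigr)^{m_i},\qquad \Theta_j=\frac w{w_j}=\prod_i\Bigl(\frac{Q_jt_i}{1+Q_jt_i}\Bigr)^{m_i}.
$$
Thus $w_j$ is $w$ seen at the resolution of level $j$. For all $x,y$ and $i$,
$$
w_{j+1}\le w_j\le g_j^mw_{j+1},\qquad w_j(x)\le(1+Q_j|x-y|)^mw_j(y),\qquad \Theta_j\le\min(1,Q_jt_i)^{m_i}. \tag{2.7}
$$

The constants in $\lesssim$ and $\asymp$ may depend on $s,K,m_1,\dots,m_K,\Lambda$ and on the fixed parameters of the statement at hand, such as $L,\alpha,G,\delta,\kappa,C_0,R$. Except in Corollary 4.5, they never depend on the $x_i$, the $\varepsilon_i$, the level, $\ell$ or $\Omega$. We use freely that trigonometric polynomials of bounded degree and size are uniformly Lipschitz.

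## 3 Properties of the V-cycle and non-stationary subdivision

Throughout this section $f$ satisfies (1.1). Subsection 3.1 collects estimates for products of symbols. They lead to sufficient conditions in subsection 3.2 and to a necessary condition in subsection 3.3.

### 3.1 Products of subdivision symbols

The first lemma is a weighted polynomial inequality of the type studied in [12]. It needs no assumption on the arities.

**Lemma 3.1.** *For all $j$ and $x$, we have $|\Phi_j(x)|^2w_j(x)\lesssim\|f_j\|_\infty$.*

*Proof.* Let $x^*$ maximize $|\Phi_j|^2w_j$. By (2.7),
$$
|\Phi_j(x)|\le|\Phi_j(x^*)|\,(1+Q_j|x-x^*|)^{m/2}.
$$
The degree of $\Phi_j$ is at most $LQ_j$. Fix a Schwartz function $\chi$ whose Fourier transform equals $1$ on $[-L,L]^s$. Then
$$
\nabla\Phi_j(x)=Q_j\int_{\mathbb R^s}\Phi_j(x-y/Q_j)\nabla\chi(y)\,dy,
$$
so $|\nabla\Phi_j(x)|\lesssim Q_j|\Phi_j(x^*)|$ for $|x-x^*|\le1/Q_j$. Hence $|\Phi_j|\ge|\Phi_j(x^*)|/2$ on a ball of radius $\asymp1/Q_j$ around $x^*$.

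Among $K+1$ equally spaced points on a diameter of this ball, one point $y$ has distance $\gtrsim1/Q_j$ from all $x_i$. There $f(y)\gtrsim w_j(y)\gtrsim w_j(x^*)$. The claim follows from $f(y)|\Phi_j(y)|^2\le f_j(Q_jy)$. ∎

**Definition 3.2.** Let $g_j\le G$ and $0<\delta\le1/G$. The arities are *$\delta$-separating* if
$$
|Q_j(x_a-x_b)+\eta|\ge\delta\qquad\text{for all } j,\ \text{all } a,b,\ \text{and all }\eta\in E'_{g_j}. \tag{3.1}
$$

The points $x_a,x_b$ themselves may be close or equal. By (2.1) and induction on $j$, condition (3.1) gives
$$
|Q_j(x_a-x_b)|\ge\min\bigl(Q_j|x_a-x_b|,\delta\bigr). \tag{3.2}
$$

For the rest of this subsection, assume (3.1) and fix numbers $0\le\varepsilon_i'\le\varepsilon_i$. We shall use $\varepsilon_i'=\varepsilon_i$ in subsection 3.2 and $\varepsilon_i'=0$ in Section 4. Define
$$
d(x)=\min_i\bigl(\varepsilon_i'+|x-x_i|\bigr),\qquad \rho_j(\xi)=\min\Bigl\{1,\ \min_i\bigl(Q_j\varepsilon_i'+|\xi-Q_jx_i|\bigr)\Bigr\}.
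$$
Call $i$ *active* on level $j$ if $Q_j\varepsilon_i'\le\delta/4$. Let $Z_j$ be the list, possibly empty, of the points $Q_jx_i$ with active $i$. Then
$$
\Theta_j(x)\gtrsim\min(1,Q_jd(x))^m\ge\rho_j(Q_jx)^m, \tag{3.3}
$$
$$
\prod_{z\in Z_j}|\xi-z|\lesssim\rho_j(\xi), \tag{3.4}
$$
$$
\sum_{Q_jy=\xi}(1+Q_jd(y))^{-s-1}\lesssim1. \tag{3.5}
$$
Inequality (3.3) follows from $t_i\ge d$. For (3.4), either $\rho_j(\xi)>\delta/4$ or the minimizing index is active. The sum in (3.5) is bounded by $K$ convergent lattice sums.

By (2.1),
$$
\rho_{j+1}(g_j\xi)=\min\Bigl\{1,\ g_j\min_{i,\ \eta\in E_{g_j}}\bigl(Q_j\varepsilon_i'+|\xi+\eta-Q_jx_i|\bigr)\Bigr\}. \tag{3.6}
$$
Together with (3.1) and the triangle inequality, this shows that
$$
\rho_j(\xi)\le\frac\delta2\quad\Longrightarrow\quad \rho_j(\xi+\eta)\ge\frac\delta2\ \ (\eta\in E'_{g_j})\quad\text{and}\quad\rho_{j+1}(g_j\xi)=g_j\rho_j(\xi). \tag{3.7}
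$$

The next lemma provides symbols that preserve the frequencies in $Z_j$ and damp the others.

**Lemma 3.3.** *For each integer $R\ge1$ there are real-valued trigonometric polynomials $c_j$ of degree $\lesssim1$ such that $|c_j|\le1$, $c_j=1$ on $Z_j$, $|1-c_j|\lesssim\rho_j^R$, and*
$$
|c_j(\xi)|\,\rho_j(\xi)^R\le g_j^{-R}\rho_{j+1}(g_j\xi)^R\qquad(\xi\in\mathbb T). \tag{3.8}
$$

*Proof.* Let $\sigma(\xi)=s^{-1}\sum_{k=1}^s\sin^2(\xi_k/2)$, so that $0\le\sigma\le1$ and $\sigma(\xi)\asymp|\xi|^2$. Let $Y$ be the list of mirror points $z+\eta$, with $z\in Z_j$ and $\eta\in E'_{g_j}$. Put
$$
\omega(\xi)=\prod_{z\in Z_j}\sigma(\xi-z)^R,\qquad \tilde\omega(\xi)=\prod_{y\in Y}\Bigl(1-\frac{\omega(\xi)}{\omega(y)}\Bigr)^R,\qquad c_j=(1-\omega)^N\tilde\omega,
$$
where the integer $N\lesssim1$ is chosen below.

The points of $Y$, and all points with $\rho_j>\delta/2$, have distance at least $\delta/4$ from $Z_j$. At these points $\omega\ge\omega_0$, for a constant $\omega_0>0$. Hence
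$$
|c_j|\le\exp\bigl(-N\omega+RKG^s\omega/\omega_0\bigr)\le1\qquad\text{if }N\ge RKG^s/\omega_0.
$$
By (3.7), this proves (3.8) where $\rho_j\le\delta/2$.

Now let $\rho_j(\xi)>\delta/2$. Suppose first that $\rho_{j+1}(g_j\xi)\le\delta/4$. Then the minimum in (3.6) is attained at an active $i$ and at some $\eta\ne0$. So $\xi$ lies within $\rho_{j+1}(g_j\xi)$ of a point of $Y$, which gives
$$
|\tilde\omega(\xi)|\lesssim\rho_{j+1}(g_j\xi)^R.
$$
If $\rho_{j+1}(g_j\xi)>\delta/4$, the same bound is trivial. Its constant does not depend on $N$. Since $(1-\omega(\xi))^N\le\mathrm e^{-N\omega_0}$, a sufficiently large $N$ yields (3.8).

Finally, $c_j$ is a polynomial in $\omega$ with bounded coefficients and constant term $1$. Thus $c_j=1$ on $Z_j$, and $|1-c_j|\lesssim\omega\lesssim\rho_j^R$ by (3.4). ∎

**Lemma 3.4.** *Let $h_j$ be trigonometric polynomials of degree $\lesssim1$, with $|h_j|\le2^\gamma$ on $\mathbb T$ for some $\gamma\ge0$, and $|h_j|\gtrsim1$ on $Z_j$. Take $R\ge\gamma+s+1$ in Lemma 3.3 and put $H_j(x)=\prod_{k<j}(h_kc_k)(Q_kx)$. Fix a sign $\pm$. Suppose that $|H_k(x_i)|^2\lesssim w_k(x_i)^{\pm1}$ whenever $i$ is active on all levels $\nu<k$. Then*
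$$
|H_j(x)|^2\lesssim w_j(x)^{\pm1}\,(1+Q_jd(x))^{-s-2}\qquad\text{for all }j,\ x.
$$

*Proof.* Write $d=d(x)=\varepsilon_i'+|x-x_i|$. Let $k$ be the first index in $\{0,\dots,j\}$ with $Q_kd>\delta/4$, and let $k=j$ if there is none. Then $Q_kd\lesssim1$.

For $\nu<k$ the index $i$ is active, so
$$
|(h_\nu c_\nu)(Q_\nu x)|\le|h_\nu(Q_\nu x)|\le|(h_\nu c_\nu)(Q_\nu x_i)|\,(1+CQ_\nu d).
$$
Since $\sum_{\nu<k}Q_\nu d\le\delta/2$, we get $|H_k(x)|^2\lesssim|H_k(x_i)|^2\lesssim w_k(x)^{\pm1}$ by (2.7). This settles the case $k=j$.

If $k<j$, then $Q_kd\asymp1$. Hence $Q_j/Q_k\asymp1+Q_jd$, and $w_k(x)\asymp w(x)\asymp w_j(x)$ by (3.3). Repeated use of (3.7) gives $\rho_k(Q_kx)=\min(1,Q_kd)>\delta/4$. Therefore (3.8) telescopes to
$$
\prod_{k\le\nu<j}|c_\nu(Q_\nu x)|\le(4/\delta)^R(Q_k/Q_j)^R.
$$
The corresponding product of the $|h_\nu|$ is at most $(Q_j/Q_k)^\gamma$. Since $2(R-\gamma)\ge s+2$, the claim follows. ∎

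### 3.2 Sufficient conditions for optimality

**Theorem 3.5.** *Let $f$ satisfy (1.1), and let $g_0,\dots,g_{\ell-1}\le G$ be $\delta$-separating. Let the symbols $p_j$ have degree at most $L$. Suppose that, for some $0<\kappa\le1$ and $C_0\ge1$,*

*(i) $\ |p_j(Q_jx+\eta)|^2\le C_0\,\Theta_j(x)^{1+\kappa}$ for all $j<\ell$, $x\in\mathbb T$, $\eta\in E'_{g_j}$;*

*(ii) $\ |\Phi_j(x_i)|^2\,w_j(x_i)\ge C_0^{-1}$ for all $j\le\ell$ and all $i$;*

*(iii) $\ \|f_j\|_\infty\le C_0$ for all $j\le\ell$.*

*Then the V-cycle (2.6) satisfies $\|MGM\|_A\le\varrho<1$, in both the Toeplitz and the circulant case. The number $\varrho$ depends only on $s,K,m_1,\dots,m_K,\Lambda,G,\delta,L,\kappa,C_0$ and $\alpha$.*

Condition (i) is a quantitative form of the zero conditions associated with the generation of exponential polynomials [6]. Condition (iii) can always be arranged by rescaling the symbols. With that scaling, (ii) requires the scheme to retain every zero, with a weight adapted to its order.

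*Proof.* We take $\varepsilon_i'=\varepsilon_i$ and $M=\lceil m\rceil$. Put $\vartheta_j(\xi)=\min_{Q_jy=\xi}\Theta_j(y)\le1$. By (3.3),
$$
\rho_j^{2M}\lesssim\vartheta_j^{1+\kappa}. \tag{3.9}
$$
The proof has five steps. Steps 1–4 decompose an arbitrary vector over the levels, and Step 5 applies this decomposition to the error.

*Step 1: the coarse symbols.* Condition (i) gives $\|p_j\|_\infty\lesssim1$. Lemma 3.1, (ii), (iii) and (2.7) give
$$
\|f_j\|_\infty\asymp1,\qquad|\Phi_j(x_i)|^2w_j(x_i)\asymp1,\qquad|p_j(Q_jx_i)|\asymp1. \tag{3.10}
$$
We claim that
$$
f_j\lesssim\vartheta_j, \tag{3.11}
$$
that is, $f_j(Q_jx)\lesssim\Theta_j(x)$ for all $x$. If $Q_jd(x)>1$, this follows from (3.3) and (iii).

Otherwise choose $i$ with $t_i(x)=d(x)$. By (3.10), $|p_\nu(Q_\nu x)|\le|p_\nu(Q_\nu x_i)|(1+CQ_\nu d(x))$. Hence, for $k\le j$,
$$
\prod_{k\le\nu<j}|p_\nu(Q_\nu x)|^2\lesssim\frac{|\Phi_j(x_i)|^2}{|\Phi_k(x_i)|^2}\lesssim\frac{w_k(x)}{w_j(x)}.
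$$
By (2.3), (i) and (iii),
$$
f_{k+1}(Q_{k+1}x)\le|p_k(Q_kx)|^2f_k(Q_kx)+C\,\Theta_k(x)^{1+\kappa}.
$$
Iterating this inequality and using (2.7), we obtain
$$
f_j(Q_jx)\lesssim\frac{f(x)+\sum_{k<j}w_k(x)\Theta_k(x)^{1+\kappa}}{w_j(x)}\lesssim\Theta_j(x)\Bigl(1+\sum_{k<j}(Q_kd(x))^{\mu\kappa}\Bigr)\lesssim\Theta_j(x).
$$

*Step 2: a dual scheme.* Define $h_j$ by
$$
1-p_jh_j=\prod_{z\in Z_j}\Bigl(1-\frac{p_j}{p_j(z)}\Bigr)^M.
$$
It is a polynomial in $p_j$, of bounded degree and with bounded coefficients. So $|h_j|\le2^\gamma$ with $0\le\gamma\lesssim1$, and $h_j=1/p_j$ on $Z_j$. Fix an integer $R\ge\max(M,\gamma+s+1)$ and set $q_j=h_jc_j$. These symbols are bounded and have degree at most some integer $L'\lesssim1$. By (3.4) and Lemma 3.3,
$$
|1-p_jq_j|\lesssim\rho_j^M. \tag{3.12}
$$
Put $\Psi_j(x)=\prod_{k<j}q_k(Q_kx)$. If $i$ is active on all levels $\nu<k$, then $\Psi_k(x_i)=1/\Phi_k(x_i)$. Hence (3.10) and Lemma 3.4 yield
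$$
|\Psi_j|^2\lesssim w_j\,(1+Q_jd)^{-s-2}.
$$

Define $U_j$ by $\widehat{U_ju}(\xi)=g_j^{-s/2}\sum_{g_jy=\xi}q_j(y)\hat u(y)$. Let $v\in\ell^2(\Omega)$, extended by zero in the Toeplitz case. Put
$$
\tilde u_j=U_{j-1}\cdots U_0v,\qquad \mathcal E_j=\int\vartheta_j^{1+\kappa}\,|\hat{\tilde u}_j|^2.
$$
Then $\hat{\tilde u}_j(\xi)=Q_j^{-s/2}\sum_{Q_jy=\xi}\Psi_j(y)\hat v(y)$. The Cauchy–Schwarz inequality and (3.5) give
$$
|\hat{\tilde u}_j(\xi)|^2\lesssim Q_j^{-s}\sum_{Q_jy=\xi}\frac{w_j(y)\,|\hat v(y)|^2}{1+Q_jd(y)}.
$$
Since $\Theta_jw_j=w$, we conclude from (2.1) and (2.7) that
$$
\sum_{j\le\ell}\mathcal E_j\lesssim\int w|\hat v|^2\sum_{j\le\ell}\frac{\min(1,Q_jd)^{\mu\kappa}}{1+Q_jd}\lesssim\|v\|_A^2. \tag{3.13}
$$
The inner sum is bounded because $Q_{j+1}\ge2Q_j$.

*Step 3: the boundary.* Let $u_j$ agree with $\tilde u_j$ on $\Omega_j$ and vanish elsewhere. We show that
$$
\|\tilde u_j-u_j\|^2\lesssim\mathcal E_j. \tag{3.14}
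$$
In the circulant case the left side is zero.

In the Toeplitz case, let $\beta\notin\Omega_j$. By the definition of the sets $\Omega_k$, some lattice point $\beta_0\notin\Omega$ satisfies $\|\beta_0-Q_j\beta\|_\infty\le LQ_j$. By convexity, there is a vector $\mathbf n$ with $\|\mathbf n\|_\infty=1$ and $\mathbf n\cdot(y-\beta_0)\le0$ for all $y\in\Omega$. Choose a signed coordinate vector $\zeta$ with $\mathbf n\cdot\zeta=1$.

The value $\tilde u_j(\beta')$ vanishes unless $Q_j\beta'$ lies within $L'Q_j$ of $\Omega$ in the maximum norm. Therefore
$$
\tilde u_j(\beta+k\zeta)=0\qquad\text{for }k>k_0:=s(L+L').
$$
Let $D_\zeta$ be the convolution operator with symbol $\prod_{z\in Z_j}\bigl(1-\mathrm e^{\mathrm i\zeta\cdot(\xi-z)}\bigr)^M$. It has the form
$$
(D_\zeta u)(\beta)=u(\beta)+\sum_{k\ge1}a_ku(\beta+k\zeta),\qquad |a_k|\lesssim1.
$$
Thus the values $(D_\zeta\tilde u_j)(\beta+k\zeta)$, $0\le k\le k_0$, determine the values $\tilde u_j(\beta+k\zeta)$ through a unit triangular system of bounded size with bounded entries. In particular,
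$$
|\tilde u_j(\beta)|^2\lesssim\sum_{k=0}^{k_0}|(D_\zeta\tilde u_j)(\beta+k\zeta)|^2.
$$
Summing over $\beta\notin\Omega_j$ gives $\|\tilde u_j-u_j\|^2\lesssim\sum_\zeta\|D_\zeta\tilde u_j\|^2$. By (3.4), the symbol of $D_\zeta$ has modulus $\lesssim\rho_j^M$. Now (3.9) proves (3.14).

*Step 4: the decomposition.* For $j<\ell$ put $v_j=u_j-P_ju_{j+1}\in\ell^2(\Omega_j)$. Then $u_0=v$ and
$$
\mathcal P_ku_k=\sum_{k\le j<\ell}\mathcal P_jv_j+\mathcal P_\ell u_\ell. \tag{3.15}
$$
The Fourier transform of $\tilde u_j-P_j\tilde u_{j+1}$ is
$$
(1-p_jq_j)(\xi)\,\hat{\tilde u}_j(\xi)-p_j(\xi)\sum_{\eta\in E'_{g_j}}\bigl(q_j\hat{\tilde u}_j\bigr)(\xi+\eta).
$$
For the first term we use (3.12) and (3.9). For each other term we substitute $\xi\to\xi-\eta$ and use (i). This gives $\|\tilde u_j-P_j\tilde u_{j+1}\|^2\lesssim\mathcal E_j$. Since $\|P_j\|\lesssim1$, (3.14) then yields $\|v_j\|^2\lesssim\mathcal E_j+\mathcal E_{j+1}$.

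Similarly, (3.11) and (3.14) give
$$
\|A_ju_j\|^2\lesssim\|T(f_j)\tilde u_j\|^2+\|\tilde u_j-u_j\|^2\lesssim\mathcal E_j.
$$
By (3.13),
$$
\sum_{j<\ell}\bigl(\|v_j\|^2+\|A_ju_j\|^2\bigr)\lesssim\|v\|_A^2. \tag{3.16}
$$

*Step 5: contraction.* Let $\mathbf e$ be the initial error, and let $\mathbf e_\ell$ be the error after pre-smoothing and the coarsest solve. Then $\|\mathbf e_\ell\|_A\le\|\mathbf e\|_A$, and $\mathbf e_\ell$ is $A$-orthogonal to $\mathcal P_\ell\,\ell^2(\Omega_\ell)$. Post-smoothing produces
$$
\mathbf e_j=\mathbf e_{j+1}-\mathcal P_jN_j\mathbf r_j,\qquad \mathbf r_j=(\mathcal P_j^*A\mathbf e_{j+1})|_{\Omega_j}.
$$
Apply Step 4 to $v=\mathbf e_0=MGM\,\mathbf e$. For every $j<\ell$ we have $v=\mathbf e_{j+1}-\sum_{k\le j}\mathcal P_kN_k\mathbf r_k$. Hence, by (3.15),
$$
\|v\|_A^2=\sum_{j<\ell}\langle Av,\mathcal P_jv_j\rangle+\langle Av,\mathcal P_\ell u_\ell\rangle=\sum_{j<\ell}\langle\mathbf r_j,v_j\rangle-\sum_{k<\ell}\langle N_k\mathbf r_k,A_ku_k\rangle.
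$$
By (2.4) and (3.10), $\|N_k\|\lesssim1$. The Cauchy–Schwarz inequality, (3.16) and (2.5) therefore give
$$
\|v\|_A^2\lesssim\sum_{j<\ell}\|\mathbf r_j\|^2\lesssim\|\mathbf e\|_A^2-\|v\|_A^2.
$$
If $C$ is the resulting constant, the theorem holds with $\varrho^2=C/(1+C)$. ∎

**Remark 3.6.** Consider the setting of the main theorem of [7]: $s=K=1$, $x_1=0$, $\varepsilon_1=0$, and a stationary symbol $p$ scaled so that $|p(0)|^2=g^m$. Then (ii) is automatic. Condition (i) asks for zero conditions of order greater than $m/2$, instead of order $m$, and stability is not required. For each fixed $\ell$, condition (iii) holds with some $C_0$. The constants in [7] are likewise obtained one level at a time. Theorem 3.5 gives a bound independent of $\ell$ as soon as $\sup_j\|f_j\|_\infty<\infty$.

### 3.3 A necessary condition on the arities

We now show that no choice of masks of bounded size can compensate for a near-collision of two zeros.

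**Theorem 3.7.** *Let $f$ satisfy (1.1) with all $\varepsilon_i=0$. Consider a V-cycle (2.6) for $T_\Omega(f)$ with $\Omega\supset\{-n,\dots,n\}^s$, arbitrary arities, and arbitrary nonzero symbols of degree at most $L$. There is a constant $C_1$, depending only on $s,K,m_1,\dots,m_K,\Lambda,L,\alpha$, with the following property. If $j\le\ell$ and*
$$
|Q_j(x_a-x_b)|\le\theta,\qquad0<\theta<\min(1,|x_a-x_b|),\qquad n\ge C_1(Q_j/\theta)^2,
$$
*then*
$$
1-\|MGM\|_A\le C_1\,\theta^{\min(m_a,m_b)}.
$$

*Proof.* We may assume $\varrho=\|MGM\|_A<1$. Put $\tau=\theta/Q_j$ and $\mu'=\min(m_a,m_b)$.

*Step 1: a consequence of convergence.* Given $v\in\ell^2(\Omega)$, run the cycle on $\mathbf e=(I-MGM)^{-1}v$. Then $v$ is the sum of all corrections. So $v-\sum_{k<j}\mathcal P_kv_k$ lies in the range of $\mathcal P_j$, where $v_k$ collects the at most two smoothing corrections on level $k$. By (2.4) and (2.5),
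$$
\sum_{k<j}\|f_k\|_\infty\|v_k\|^2\lesssim\|\mathbf e\|_A^2-\|MGM\,\mathbf e\|_A^2\le2\|\mathbf e\|_A\|v\|_A\le\frac{2\|v\|_A^2}{1-\varrho}.
$$
Consequently, every $\psi\in\ell^2(\mathbb Z^s)$ with $\mathcal P_j^*\psi=0$ satisfies
$$
(1-\varrho)\,|\langle\psi,v\rangle|^2\lesssim\|v\|_A^2\sum_{k<j}\frac{\|\mathcal P_k^*\psi\|^2}{\|f_k\|_\infty}. \tag{3.17}
$$

*Step 2: choice of $\psi$.* By (2.1), there is $\eta\in E_{Q_j}$ with $|x_a+\eta-x_b|\le\tau$. It is nonzero because $\tau<|x_a-x_b|$.

Take $2K+1$ equally spaced points on a coordinate segment of length $\tau$ centred at $x_a$. One of them has distance at least $\tau/(4K)$ from all points $x_i$ and $x_i-\eta$. Let $B$ be the ball of radius $\tau/(8K)$ around it. The balls $B$ and $B+\eta$ are disjoint. On each of them, $w$ is comparable to a constant, and $w\gtrsim\tau^m$. By (2.7),
$$
\sum_{k<j}\Theta_k\lesssim\theta^{\mu'}\qquad\text{on }B\cup(B+\eta).
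$$
After interchanging the two balls and changing the sign of $\eta$ if necessary, the set
$$
B'=\bigl\{x\in B:\ |\Phi_j(x)|^2w(x)\le|\Phi_j(x+\eta)|^2w(x+\eta)\bigr\}
$$
has measure at least $|B|/2$. Let $w_B$ be the value of $w$ at the centre of $B$. Since $\Phi_j\ne0$ almost everywhere, we can define
$$
\hat\psi(x)=1,\qquad\hat\psi(x+\eta)=-\overline{\Phi_j(x)}\big/\overline{\Phi_j(x+\eta)}\qquad(x\in B'),
$$
and $\hat\psi=0$ elsewhere. Then $\mathcal P_j^*\psi=0$ by (2.2). The definition of $B'$ gives
$$
\|\psi\|^2\lesssim\int\frac{|\hat\psi|^2}w\lesssim\frac{|B|}{w_B}\lesssim\tau^{-m}|B|.
$$
For $k<j$, each fibre $\{y:Q_ky=\xi\}$ meets $B\cup(B+\eta)$ in at most two points. Hence $\|\mathcal P_k^*\psi\|^2\le2\int|\Phi_k\hat\psi|^2$. Lemma 3.1 now yields
$$
\sum_{k<j}\frac{\|\mathcal P_k^*\psi\|^2}{\|f_k\|_\infty}\lesssim\int\frac{|\hat\psi|^2}w\sum_{k<j}\Theta_k\lesssim\theta^{\mu'}\frac{|B|}{w_B}. \tag{3.18}
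$$

*Step 3: choice of $v$.* Rescale a fixed smooth bump to obtain $\hat v^\circ$ supported in $B$, with $0\le\hat v^\circ\le1$ and $\hat v^\circ=1$ on three quarters of $B$. Then $\langle\psi,v^\circ\rangle\ge|B|/4$.

Let $v$ be the restriction of $v^\circ$ to $\Omega$, and let $M=\lceil m\rceil$. Apply Parseval's identity to the derivatives of $\hat v^\circ$ of order $M$. Since $n\ge C_1\tau^{-2}$, and we may take $C_1\ge1$, this gives
$$
\|v-v^\circ\|\lesssim(n\tau)^{-M}|B|^{1/2}\le C_1^{-1}\tau^m|B|^{1/2}.
$$
For large $C_1$ it follows that $|\langle\psi,v\rangle|\ge|B|/8$ and $\|v\|_A^2\lesssim w_B|B|$. Inserting these bounds and (3.18) into (3.17) gives $1-\varrho\lesssim\theta^{\mu'}$. ∎

## 4 Grid transfer operators for prescribed zeros

We first construct symbols for any separating sequence of arities. Then we show how to choose the arities.

### 4.1 Choice of the symbols

**Proposition 4.1.** *Let $f$ satisfy (1.1), and let the arities $g_j\le G$ be $\delta$-separating. There are real-valued symbols $p_j$, determined by the data of $w$ and the arities, that satisfy the hypotheses of Theorem 3.5 for every $\ell$. Here $\kappa=1$, and $L,C_0$ depend only on $s,K,m_1,\dots,m_K,\Lambda,G,\delta$.*

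*Proof.* We take $\varepsilon_i'=0$, so that every index is active on every level.

*Step 1: the values at the zeros.* If $Q_j\varepsilon_a>1$, put $h_{j,a}=1$. Otherwise put
$$
h_{j,a}(\xi)=1+\bigl(g_j^{m_a/2}-1\bigr)\prod_{i:\ Q_j|x_i-x_a|\ge\delta}\frac{\sigma(\xi-Q_jx_i)}{\sigma(Q_jx_a-Q_jx_i)},
$$
with $\sigma$ as in Lemma 3.3. By (3.2) the denominators are $\gtrsim1$. So $1\le h_{j,a}\lesssim1$, and the degree of $h_{j,a}$ is at most $K$.

Fix $i$ and $a$. Let $k^*\le\infty$ be the first $k$ for which $Q_k\varepsilon_a>1$ or $Q_k|x_i-x_a|\ge\delta$. For $k\ge k^*$ we have $h_{k,a}(Q_kx_i)=1$. For $k<k^*$ we have $h_{k,a}(Q_kx_a)=g_k^{m_a/2}$, and hence
$$
\bigl|\log h_{k,a}(Q_kx_i)-\tfrac{m_a}2\log g_k\bigr|\lesssim Q_k|x_i-x_a|.
$$
The sum of the right sides over $k<k^*$ is at most $2\delta$. Also, $Q_{k^*}\asymp1/t_a(x_i)$ if $k^*$ is finite, and $t_a(x_i)=0$ otherwise. Therefore
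$$
\prod_{k<j}h_{k,a}(Q_kx_i)^2\asymp Q_{\min(j,k^*)}^{m_a}\asymp\bigl(Q_j^{-1}+t_a(x_i)\bigr)^{-m_a}. \tag{4.1}
$$

*Step 2: the symbols.* Let $h_j=\prod_ah_{j,a}$, and choose $\gamma\lesssim1$ with $h_j\le2^\gamma$ for all $j$. Take $c_j$ from Lemma 3.3 with a fixed integer $R\ge\max(m,\gamma+s+1)$, and set
$$
p_j=h_jc_j.
$$
Since $c_j(Q_jx_i)=1$, (4.1) gives $|\Phi_j(x_i)|^2\asymp1/w_j(x_i)$. This proves (ii). Lemma 3.4 then gives $f|\Phi_j|^2\lesssim(1+Q_jd)^{-s-2}$. Hence (iii) follows from (2.3) and (3.5).

For (i), let $\xi=Q_jx$ and $\eta\in E'_{g_j}$. If $\rho_j(\xi)\le\delta/2$, then (3.7) and (3.8) give $|c_j(\xi+\eta)|\lesssim\rho_j(\xi)^R$. Otherwise this bound is trivial. By (3.3), $|p_j(\xi+\eta)|\lesssim\Theta_j(x)$, which is (i) with $\kappa=1$. ∎

### 4.2 Choice of the arities

Call a sequence of arities *admissible* for $f$ if there are $L$, $\alpha$, $\varrho<1$ and a sequence of V-cycles (2.6) with these arities and parameters, for $T_\Omega(f)$ with $\Omega=\{-n,\dots,n\}^s$, such that
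$$
n\to\infty,\qquad\ell\to\infty,\qquad\|MGM\|_A\le\varrho.
$$
The symbols and the smoothers may change with $n$.

**Theorem 4.2.** *Let $f$ satisfy (1.1) with all $\varepsilon_i=0$ and distinct $x_i$. A bounded sequence of arities is admissible for $f$ if and only if (1.2) holds. In that case, a single sequence of symbols gives a uniform contraction for all $\Omega$ and $\ell$ of subsection 2.2, in both the Toeplitz and the circulant case.*

For $K=1$, condition (1.2) is void.

*Proof.* Let $g_j\le G$, and suppose that $|Q_j(x_a-x_b)|\ge\delta_0$ for all $j$ and $a\ne b$, where $0<\delta_0\le1$. For $a\ne b$ and $\eta\in E'_{g_j}$, (2.1) gives
$$
|Q_j(x_a-x_b)+\eta|\ge|Q_{j+1}(x_a-x_b)|/g_j\ge\delta_0/G.
$$
For $a=b$ the left side is at least $2\pi/G$. So the arities are $(\delta_0/G)$-separating, and Proposition 4.1 and Theorem 3.5 apply.

Conversely, suppose that the sequence is admissible and that (1.2) fails. For every small $\theta>0$ there are $j$ and $a\ne b$ with $|Q_j(x_a-x_b)|\le\theta$. Theorem 3.7 applies once $n$ and $\ell$ are large, and gives $1-\varrho\le C_1\theta^\mu$. Letting $\theta\to0$ yields a contradiction. ∎

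Let $\mathfrak p_1<\mathfrak p_2<\cdots$ be the primes. Put $\mathfrak q=\mathfrak p_1\cdots\mathfrak p_K$ and $\delta_K=1/(K\mathfrak q)$.

**Lemma 4.3.** *For any $z_1,\dots,z_K\in\mathbb T$ there is $g\in\{\mathfrak p_1,\dots,\mathfrak p_K\}$ such that $|z_a-z_b+\eta|\ge\delta_K$ for all $a,b$ and all $\eta\in E_g'$.*

*Proof.* Suppose not. Then for each $k\le K$ there are $a_k,b_k$ and $\eta_k\in E'_{\mathfrak p_k}$ with $|z_{a_k}-z_{b_k}+\eta_k|<\delta_K$. The multigraph with edges $\{a_k,b_k\}$ has $K$ vertices and $K$ edges, so it contains a cycle. Summing along the cycle cancels the $z_a$ and gives
$$
\Bigl|\sum_{k\in\text{cycle}}\pm\eta_k\Bigr|<K\delta_K=1/\mathfrak q.
$$
The $\eta_k$ have distinct prime orders, so their signed sum is a nonzero element of $E_{\mathfrak q}$. Its distance to $0$ is therefore at least $2\pi/\mathfrak q$, a contradiction. ∎

**Theorem 4.4.** *(a) Given $s,K,m_1,\dots,m_K,\Lambda,\alpha$, there are $L$ and $\varrho<1$ with the following property. For every $f$ satisfying (1.1), with any $x_i$ and $\varepsilon_i$, there are arities $g_j\in\{\mathfrak p_1,\dots,\mathfrak p_K\}$ and symbols of degree at most $L$ such that*
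$$
\|MGM\|_A\le\varrho
$$
*for all $\Omega$ and $\ell$ of subsection 2.2, in both the Toeplitz and the circulant case.*

*(b) There are distinct points $x_1,\dots,x_K$ such that, for every $f$ satisfying (1.1) with these points and all $\varepsilon_i=0$, every term of an admissible sequence is at least $\mathfrak p_K$.*

*Proof.* (a) Choose $g_j$ recursively by applying Lemma 4.3 to the points $Q_jx_i$. These arities are $\delta_K$-separating with $G=\mathfrak p_K$. Proposition 4.1 and Theorem 3.5 give the claim.

(b) Take $x_K=0$ and $x_i=(2\pi/\mathfrak p_i,0,\dots,0)$ for $i<K$. An arity $g_j<\mathfrak p_K$ is divisible by some $\mathfrak p_i$ with $i<K$. Then $Q_{j+1}(x_i-x_K)=0$. Theorem 3.7 with $\theta\to0$ shows that the sequence is not admissible. ∎

For $s=1$ and a constant arity $g$, condition (1.2) says that the runs of the digits $0$ and $g-1$ in the base-$g$ expansions of the numbers $(x_a-x_b)/2\pi$ have bounded length. This fails almost everywhere, and the loss can be quantified in any dimension.

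**Corollary 4.5.** *Let $f$ satisfy (1.1) with $K\ge2$ and all $\varepsilon_i=0$, and fix $a\ne b$. For almost every value of $x_a-x_b$, the following holds for all $g,L,\alpha$ and all $\gamma<\min(m_a,m_b)/s$. If $n$ is large enough, every V-cycle (2.6) for $T_\Omega(f)$, $\Omega=\{-n,\dots,n\}^s$, with constant arity $g$ and $\ell\ge\frac14\log_gn$ satisfies*
$$
\|MGM\|_A\ge1-(\log n)^{-\gamma}.
$$
*For these values of $x_a-x_b$, no constant sequence is admissible.*

*Proof.* Fix $g$ and $0<\lambda<1$. For large $J$ put $k=\lfloor\lambda s^{-1}\log_gJ\rfloor$. Under Lebesgue measure, the base-$g$ digit vectors of $(x_a-x_b)/2\pi$ are independent and uniform. The first $J$ of them contain $\lfloor J/k\rfloor$ disjoint blocks of length $k$. The probability that none of these blocks vanishes is at most $\exp(-J^{-\lambda}\lfloor J/k\rfloor)$, which is summable in $J$.

By the Borel–Cantelli lemma, almost surely and for all large $J$ there is $j\le J-k$ with
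$$
|g^j(x_a-x_b)|\le\theta:=2\pi g^{-k}.
$$
Since $\theta\to0$ as $J\to\infty$, Theorem 3.7 excludes admissibility.

Now take $J=\lfloor\frac14\log_gn\rfloor$. Then $j\le\ell$ and $(g^j/\theta)^2\le\sqrt n$. For large $n$, Theorem 3.7 gives
$$
1-\|MGM\|_A\lesssim(\log n)^{-\lambda\min(m_a,m_b)/s}.
$$
Finally, let $\lambda\to1$ along a sequence and let $g$ range over the integers. ∎

## 5 Examples

### 5.1 Banded Toeplitz matrices

Let $s=1$, and let $f\ge0$, $f\not\equiv0$, be a trigonometric polynomial of degree at most $K$, where $K\ge1$. By the Fejér–Riesz theorem, $f$ is a positive multiple of
$$
\prod_{i=1}^K\bigl|\mathrm e^{\mathrm ix}-r_i\mathrm e^{\mathrm ix_i}\bigr|^2,\qquad 0\le r_i\le1.
$$
With absolute constants,
$$
\bigl|\mathrm e^{\mathrm ix}-r_i\mathrm e^{\mathrm ix_i}\bigr|^2=(1-r_i)^2+4r_i\sin^2\frac{x-x_i}2\asymp\bigl(1-r_i+|x-x_i|\bigr)^2.
$$
After rescaling $f$, (1.1) therefore holds with $m_i=2$, $\varepsilon_i=1-r_i$ and $\Lambda$ depending only on $K$. Theorem 4.4 gives a V-cycle with one Richardson or Gauss–Seidel step per level whose arities, mask sizes and contraction number are bounded in terms of $K$ alone.

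### 5.2 Binary and ternary exponential B-splines

The masks of Proposition 4.1 are long, and we have not optimized them. For the pentadiagonal family
$$
f(x)=(\cos x-\cos x_0)^2\asymp|x-x_0|^2\,|x+x_0|^2,
$$
classical exponential B-spline masks with five or nine coefficients suffice. Put $z_j=Q_jx_0$ and choose, up to constant factors,
$$
\begin{aligned}
g_j&=3,& p_j(\xi)&=\bigl(1+2\cos(\xi-z_j)\bigr)^2\bigl(1+2\cos(\xi+z_j)\bigr)^2&&\text{if }|2z_j-\pi|<\pi/6,\\
g_j&=2,& p_j(\xi)&=4(\cos\xi+\cos z_j)^2&&\text{otherwise.}
\end{aligned} \tag{5.1}
$$
The constant factors do not affect the V-cycle with Richardson or Gauss–Seidel smoothing.

**Proposition 5.1.** *With the choice (5.1), $L=4$, and one Richardson or Gauss–Seidel post-smoothing step, the V-cycle for $T_\Omega(f)$ satisfies $\|MGM\|_A\le\varrho$. Here $\varrho<1$ is an absolute constant, valid for all $x_0$, all intervals $\Omega$ and all $\ell$.*

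*Proof.* The points $\pm2\pi/3$ have distance $\pi/3$ from $\pi$. Hence the arities are $\frac13$-separating for the zeros $\pm x_0$.

Let $F_Q(t)=\sin^2(Qt/2)/\sin^2(t/2)$. The symbols (5.1) equal $F_{g_j}(\xi-z_j)F_{g_j}(\xi+z_j)$, so their products telescope to
$$
\Xi_j(x)=F_{Q_j}(x-x_0)\,F_{Q_j}(x+x_0).
$$
Since $F_Q(t)\lesssim(Q^{-1}+|t|)^{-2}$, we have $\Xi_j\lesssim1/w_j$. By (3.2), also $\Xi_j(\pm x_0)\asymp1/w_j(x_0)$. Rescale the symbols so that $\Phi_j=\Xi_j/\Xi_j(x_0)^{1/2}$. The scaling factors are $\asymp1$ by (2.7), and condition (ii) of Theorem 3.5 holds.

The farther of the points $\pm x_0$ has distance at least $|2x_0|/2$ from $x$. Therefore
$$
f(x)|\Phi_j(x)|^2\lesssim\frac{w_j(x_0)}{w_j(x)}\lesssim(1+Q_jd(x))^{-2},
$$
and (3.5) gives (iii). Finally, $F_g(t+\eta)\lesssim\min(1,|t|)^2$ for $\eta\in E_g'$ and $g\in\{2,3\}$. Thus $|p_j(Q_jx+\eta)|\lesssim\Theta_j(x)$, which is (i) with $\kappa=1$. ∎

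In contrast, for almost every $x_0$, Corollary 4.5 shows that a full V-cycle with any constant arity and masks of bounded size has $1-\|MGM\|_A\le(\log n)^{-2+o(1)}$.

## 6 Conclusions

For symbols of the form (1.1) with distinct exact zeros, the arithmetic condition (1.2) decides whether a bounded sequence of arities supports an optimal V-cycle with scalar subdivision operators and smoothers satisfying (2.4). With two or more zeros, constant arities fail for almost every configuration. Level-dependent arities among the first $K$ primes always succeed, uniformly in the configuration, and this bound on the arities is sharp.

Several questions remain. We have not determined the shortest possible masks, or whether the exponent in Corollary 4.5 is attained. Zeros with direction-dependent orders and general dilation matrices also lie outside the present analysis.
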